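# The Optimal Sync Time and Minimax Training Time of Delay Sensitive Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hierarchical federated learning (HFL) model of Ali and Arafa, each group of clients trains for a wall-clock *sync time* $S$ and so completes a random number of local iterations. Their main theorem gives an $\mathcal O(1/\sqrt{\mathcal U})$ rate in the number $\mathcal U$ of global rounds, and leaves the best $S$ undetermined. We determine the minimax training time in this model for identically distributed data, smooth non-convex losses and arbitrary delay distributions with finite variance. The upper and lower bounds agree up to absolute constants and an additive start-up time, and the lower bound covers all randomized asynchronous algorithms.

An explicit sync time attains the optimum, with an aggregation rule that adopts the model of the group that advanced furthest. Under deterministic delays, the better of minibatch training and single-group training is known to be nearly optimal. We show that under random delays, $m$ groups can beat both by a factor of order $m$, and that this factor is the largest possible.

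## I. Introduction

In HFL, clients are split into groups. Each group trains through a nearby local parameter server (LPS), and the LPSs occasionally combine their models through a global parameter server (GPS). Ali and Arafa [1] put this system on a wall clock. Local iterations take random times, the groups report after a sync time $S$, and training stops at a system time $T$.

**Challenges and Related Work.** The main result of [1], its Theorem 2, bounds the average squared gradient over the global rounds. Its optimization and noise terms do not improve with the number of local iterations, while its drift terms grow with that number. The authors note that the optimal $S$ cannot be read from it. Other analyses of hierarchical training [2], [3] and of normalized averaging [4] avoid bounded gradients, but measure progress in iterations. Anytime SGD [5] uses a fixed time window and weights the models by the work completed.

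Wall-clock optimality is well understood for deterministic delays. Tyurin and Richtárik treated free communication [6] and general networks [7]. Fradin, Richtárik and Tyurin [8] showed that, for identical workers, the better of minibatch SGD and SGD on one worker is optimal up to logarithms. Their local methods match minibatch SGD.

Less is known for random delays. MindFlayer SGD [9] interrupts slow computations. Begunov and Tyurin [10] prove near-optimality of synchronous methods for sub-exponential times. Their lower bound is for zero-respecting algorithms, in a regime where the mean delays determine the complexity. The works [7], [8], [10] are the closest to ours.

**Contributions.** We address the following question.

> *Given the delay distributions, how fast can any HFL algorithm be, and which sync time achieves that speed?*

- We give a convergence bound with no gradient bound and no drift terms, in which the total work performed replaces the number of rounds (Theorem 1).
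- We determine the minimax training time and an optimal sync time, for arbitrary group sizes and delay distributions (Theorem 2).
- We evaluate both in closed form for the shifted exponential delays used in [1] (Corollary 1).
- We show that randomness in the delays can give a speedup linear in the number of groups, even with exact gradients (Section IV).

We borrow several ideas. Summing local updates of bounded total size appears in [8], [11]. Following a leader appears in [12], [13]; our leader is chosen by its iteration count alone. The lower bound builds on the chain of [14], the Bernoulli masking of [15] and the oracle graphs of [16]. Links that require several coordinates appear in [17], and stages hidden as sign vectors appear in [18].

**Notation and Organization.** The norm $\|\cdot\|$ is Euclidean, and $a_+=\max\{a,0\}$. The relations $\lesssim$ and $\asymp$ hide absolute constants only. Section II gives the model and the algorithm, Section III the results, Section IV examples, and Section V the conclusion. Proofs are in the appendices.

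## II. System Model

There are $m$ groups. Group $i$ has $n_i$ clients with losses $F_{i,k}:\mathbb R^d\to\mathbb R$, and

$$f_i=\frac1{n_i}\sum_{k}F_{i,k},\qquad f=\frac{\sum_i n_if_i}{\sum_i n_i}.$$

Training starts at $x^1=0$. The goal is a point $\hat x$ with $\|\nabla f(\hat x)\|^2\le\varepsilon$.

In a *local iteration*, each client of a group returns one stochastic gradient $\tilde g_{i,k}$ to its LPS. We call these gradients the *reply*. The $l$th iteration of group $i$ takes time $\tau_{i,l}$, and the $l$th *exchange* through the GPS takes time $\tau_{g,l}$. Delays are positive, mutually independent, independent of the gradient noise, and identically distributed in $l$. For $i\in\{1,\dots,m,g\}$ let

$$\mu_i=\mathbb E\tau_{i,1},\quad \Gamma_{i,k}=\sum_{l=1}^k\tau_{i,l},\quad t_i(S)=\min\{k:\Gamma_{i,k}>S\},\quad V_i(S)=\mathbb E\,t_i(S).$$

The only further condition on the delays is that the *start-up time* $T_0=\max_{i\in\{1,\dots,m,g\}}\mathbb E\tau_{i,1}^2/\mu_i$ is finite.

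We allow every algorithm that obeys the following rules.

1. Each LPS runs one iteration at a time, and the GPS runs one exchange at a time. As in [1], neither can be interrupted. Start times are otherwise arbitrary, so servers may idle and computation may overlap communication.
2. An LPS has its own past replies. A finished exchange gives every LPS all replies that were complete when the exchange began.
3. Query points are measurable functions of a shared random seed, the delays, and the indexed replies available when the iteration starts. The output may use all replies complete by time $T$.

Let $\sigma^2$ be the variance bound of Assumption 3 below. The *work* of one iteration of group $i$ is

$$w_i=\min\{1,\;n_i\varepsilon/\sigma^2\},$$

with $w_i=1$ if $\sigma=0$. If the groups perform work $X=(X_1,\dots,X_m)$ in a round, we credit the round with

$$W(X)=\max\Big\{\max_iX_i,\ \min\Big\{1,\sum_iX_i\Big\}\Big\}.$$

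**Algorithm 1 (Lead or Pool).** The inputs are a learning rate $\alpha$, times $S$ and $T$, and probabilities $\rho_i$. Round $u=1,2,\dots$ has three steps.

1. *Participation.* LPS $i$ tosses an independent coin with success probability $\rho_i$. It takes part if the coin succeeds and it has no iteration still running.
2. *Local updates.* Starting from $x_i^{u,0}=x^u$, each participant repeats
$$x_i^{u,l+1}=x_i^{u,l}-\frac{\alpha w_i}{n_i}\sum_k\tilde g_{i,k}(x_i^{u,l}).$$
Let $N_i^u$ count the iterations finished within time $S$, with $N_i^u=0$ for non-participants. An unfinished iteration runs to its end and is discarded. Put $X_i^u=w_iN_i^u$.
3. *Global update.* An exchange starts at the deadline, and the next round starts when it ends.
   - *Lead.* If $\max_iX_i^u\ge1$, let $i$ be the first maximizer. Set $x^{u+1}=x_i^{u,N_i^u}$, and draw $y^u$ uniformly from $x_i^{u,0},\dots,x_i^{u,N_i^u-1}$.
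   - *Pool.* Otherwise set $y^u=x^u$ and
$$x^{u+1}=x^u+\frac{\sum_i\big(x_i^{u,N_i^u}-x^u\big)}{\max\{1,\sum_iX_i^u\}}.$$

Let $\mathcal U$ rounds be complete at time $T$, and put $\mathcal W=\sum_{u\le\mathcal U}W(X^u)$. The output is $\hat x=y^u$ with probability $W(X^u)/\mathcal W$, or $x^1$ if $\mathcal W=0$.

## III. Main Results

**Assumption 1** (*Smoothness*). Each $\nabla F_{i,k}$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2** (*Unbiased Gradient*). Every query uses a fresh independent sample, and $\mathbb E\tilde g_{i,k}(x)=\nabla F_{i,k}(x)$.

**Assumption 3** (*Bounded Variance*). $\mathbb E\|\tilde g_{i,k}(x)-\nabla F_{i,k}(x)\|^2\le\sigma^2$.

**Assumption 4** (*Common Distribution*). $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $i$ and $x$.

Assumption 4 expresses the i.i.d. data model of [1]. Clients that sample from one distribution have $\zeta=0$, and a positive $\zeta$ allows for differences between finite datasets.

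Write $K=L\Delta/\varepsilon$, and let $\mathbb E_s$ denote expectation given all delays and coins. The first two results hold for any counts $N_i^u$ that are independent of the gradient noise. They are proved in Appendix B.

**Lemma 1.** *For $0<\alpha\le1/(4L)$, every round satisfies*

$$\frac\alpha2W(X^u)\,\mathbb E_s\|\nabla f(y^u)\|^2\le\mathbb E_s\big[f(x^u)-f(x^{u+1})\big]+\alpha W(X^u)\Big(\zeta^2+\frac32\alpha L\varepsilon\Big).$$

**Theorem 1 (Global Convergence).** *For $0<\alpha\le1/(4L)$ and any $\varepsilon>0$, whenever $\mathcal W>0$,*

$$\mathbb E_s\|\nabla f(\hat x)\|^2\le\frac{2\Delta}{\alpha\mathcal W}+3\alpha L\varepsilon+2\zeta^2.$$

**Remark 1.** The bound in [1, Theorem 2] consists of $2\Delta/(\alpha\mathcal U)$, a noise term of at least $\alpha L\sigma^2$, and drift terms. Take $\zeta=0$ and the schedule of [1], in which group $i$ completes $t_i^u\ge1$ iterations. With $\varepsilon=\sigma^2$, Theorem 1 replaces $\mathcal U$ by $\sum_u\max_it_i^u$. If every round collects at least $M$ gradients, then $\varepsilon=\sigma^2/M$ gives $\mathcal W\ge\mathcal U$ and the noise term $3\alpha L\sigma^2/M$. Neither bound has a drift term.

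We now turn to wall-clock time. For $a\ge0$ let $k_i(a)=\max\{1,\lceil a/w_i\rceil\}$, and define

$$\Lambda(a,S)=S\sum_{i=1}^m\frac{w_i}{\mu_i}\,\mathbb P\big(\Gamma_{i,k_i(a)}\le S\big).$$

This is the long-run work per window of length $S$, counting only iterations that begin a burst of work at least $a$ within time $S$. Set

$$S_0=\min\{S:\Lambda(0,S)\ge1\},\qquad S^\star=\max\{S_0,\mu_g\},$$

$$D=\max\big(\{1\}\cup\{a\ge1:\Lambda(a,S^\star)\ge a\}\big),\qquad \tau_{\rm eff}=S^\star/D.$$

Informally, $S_0$ is the time the groups need to pool one unit of work, and $D$ is the work that the leading group delivers in a round.

The lower bound rests on a combinatorial lemma, proved in Appendix C. For iterations $q'$ and $q$, write $q'\prec q$ if the reply of $q'$ is available when $q$ starts. This is a strict partial order. Let $w_q$ be the work of $q$, and let $\theta=1/1600$. A labeling $\ell$ of the iterations complete by time $T$ by positive integers is *valid* if

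$$q'\prec q\ \Rightarrow\ \ell(q')\le\ell(q),\qquad\text{and}\qquad\sum_{q'\prec q,\ \ell(q')=\ell(q)}w_{q'}<\theta\quad\text{for all }q.$$

**Lemma 2.** *Let $H=\lfloor K/32400\rfloor\ge2$. Let $\mathcal E$ be an event determined by the delays, on which every possible run has a valid labeling with at most $H-1$ labels. Then, in some dimension $d$, every algorithm has an instance satisfying Assumptions 1–4 with $\zeta=0$ and*

$$\mathbb P\big(\|\nabla f(\hat x)\|^2\ge2\varepsilon\big)\ge\mathbb P(\mathcal E)-\tfrac1{20}.$$

*The same holds with any smaller strict partial order in place of $\prec$, for algorithms whose queries use only the replies of predecessors in that order.*

Let $T^\star$ be the infimum of the times $T$ for which, in every dimension, some algorithm achieves $\mathbb P(\|\nabla f(\hat x)\|^2\le\varepsilon)\ge3/4$ on every instance. Our main result is proved in Appendix D.

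**Theorem 2 (Minimax Training Time).** *There are absolute constants $c_0,C>0$ such that the following hold for all group sizes and delay distributions, whenever $K\ge4\cdot10^5$ and $\zeta^2\le\varepsilon/100$.*

*(a) Run Algorithm 1 with*

$$S=2S^\star,\qquad\rho_i=\frac{S}{64\,\mu_iV_i(S)},\qquad\alpha=\frac1{200L}.$$

*If $T\ge C(K\tau_{\rm eff}+T_0)$, then $\|\nabla f(\hat x)\|^2\le\varepsilon$ with probability at least $3/4$.*

*(b) If $T+T_0\le c_0K\tau_{\rm eff}$, then in some dimension every algorithm has an instance on which $\|\nabla f(\hat x)\|^2\ge2\varepsilon$ with probability at least $2/3$.*

*Consequently,*

$$T^\star+T_0\ \asymp\ \frac{L\Delta}{\varepsilon}\cdot\frac{S^\star}{D}+T_0.$$

**Remark 2.** The start-up time does not depend on $L$, $\Delta$, $\sigma$ or $\varepsilon$, so it is negligible for small $\varepsilon$. In that range, no asynchronous scheme improves on a single fixed sync time by more than a constant factor.

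**Remark 3.** The hard instances satisfy the bounded gradient assumption of [1] with $G^2=\sigma^2+L\Delta$.

For the delay family used in the experiments of [1], the answer has a closed form, derived in Appendix E.

**Corollary 1 (Shifted Exponential Delays).** *Take $m\ge2$ identical groups with work $w$ per iteration. Let each local delay be $c\ge0$ plus an exponential variable of mean $b$. Put*

$$y=\frac{\mu_g}{b},\qquad\kappa=y+\frac{\ln m}{\ln\big(e+(\ln m)/y\big)}.$$

*Then*

$$S_0\asymp c+\frac{b+c}{mw}+\frac b{\sqrt{mw}},\qquad\tau_{\rm eff}\asymp S_0+\min\Big\{\mu_g,\ \frac{c+\mu_g/\kappa}{w}\Big\}.$$

## IV. Examples

Pooling alone costs about $S^\star$ per unit of work, and group $i$ alone costs $\mu_i/w_i$. Let $\tau_{\rm base}=\min\{S^\star,\min_i\mu_i/w_i\}$ be the better of these. Inequality (2) in Appendix A gives

$$\tau_{\rm base}/m\le\tau_{\rm eff}\le4\tau_{\rm base}.$$

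Both ends are attained up to constants.

### A. Deterministic Delays

If $D=1$, then $\tau_{\rm eff}=S^\star$. If $D>1$, some group has $k_i(D)\mu_i\le S^\star$, so $\tau_{\rm eff}\ge\mu_i/w_i$. Hence $\tau_{\rm eff}\asymp\tau_{\rm base}$, in agreement with [7], [8].

### B. Bursty Delays: A Linear Speedup

Let $m\ge4$, $w_i=1$ and $\tau_{g,l}=m$. Let each local delay be $1$ with probability $1-1/m$, and $m^2$ otherwise. Then $m\le\mu_i\le m+1$, $T_0\le m^2$ and $S_0\le4$, so $S^\star=m$. For $a\le m$,

$$\Lambda(a,m)\ge\frac{m^2}{m+1}\Big(1-\frac1m\Big)^m\ge\frac m8.$$

Thus $\tau_{\rm eff}\le8$. For $K$ at least a large constant times $m^2$, Algorithm 1 needs time $\mathcal O(K)$. Each of the following needs time $\Omega(mK)$ in the worst case.

- *The algorithm of [1], for any $S$ and any $\alpha\le1/L$.* Take a noiseless one-dimensional Huber loss with slope $\sqrt{2\varepsilon}$, curvature $L$ and initial gap $\Delta$. The linear part to be crossed has length $(\Delta-\varepsilon/L)/\sqrt{2\varepsilon}$. Because updates are divided by $t_i^u$, a round moves the global model by at most $\sqrt{2\varepsilon}/L$. So at least $(K-1)/2$ rounds are needed.
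- *Any minibatch method*, meaning one whose queries use only replies delivered by the GPS. Label each iteration by one plus the number of exchanges finished when it starts, and apply Lemma 2.
- *Any method run by one group.* Label each iteration by its index. By (1) and Markov's inequality, at most $4(T+m^2)/m$ labels are used with probability at least $3/4$. Apply Lemma 2.

### C. Exponential Delays: Effect of the Number of Groups

In Corollary 1 take $c=0$, $w=1$ and $\mu_g=b$. Then $\tau_{\rm base}=b$, while $\tau_{\rm eff}\asymp b\ln\ln m/\ln m$ for large $m$. The gain is therefore unbounded even for light-tailed delays.

## V. Conclusion

For identically distributed data, the minimax training time of delay sensitive HFL is of order $(L\Delta/\varepsilon)S^\star/D$, apart from a start-up term. The sync time $2S^\star$ attains it. When exchanges are the bottleneck, local iterations let the system use whichever group happens to be fast.

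The result has limits. The optimal schedule uses the delay distributions, the constants are large, and the lower bound is high-dimensional. We report no experiments. We also claim no optimality when $\zeta^2\gg\varepsilon$. There our bound has a floor of $2\zeta^2$, which normalized averaging [1], [4] avoids.

## Appendix A: Preliminaries

We have $V_i(S)=\sum_{j\ge0}\mathbb P(\Gamma_{i,j}\le S)$. Restarting the sum at $t_i(S)$ shows that $V_i(2S)\le2V_i(S)$. Lorden's inequality [19] states that $\mathbb E\Gamma_{i,t_i(S)}-S\le\mathbb E\tau_{i,1}^2/\mu_i$ for all $S\ge0$. With Wald's identity, it gives

$$S\le\mu_iV_i(S)=\mathbb E\Gamma_{i,t_i(S)}\le S+T_0.\tag{1}$$

In $S$, the function $\Lambda$ is nondecreasing and right-continuous, and runs from $0$ to $\infty$. In $a$, it is nonincreasing and left-continuous. So $S_0>0$ and $D$ are well defined. We claim that

$$\max\Big\{\frac{S_0}2,\Big(\sum_i\frac{w_i}{\mu_i}\Big)^{-1}\Big\}\le\tau_{\rm eff}\le\min\Big\{S^\star,\ 4\min_i\frac{\mu_i}{w_i}\Big\}.\tag{2}$$

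For the upper bound, let $a=w_iS^\star/(4\mu_i)$. If $a>1$, then $k_i(a)\le S^\star/(2\mu_i)$, and Markov's inequality gives $\Lambda(a,S^\star)\ge2a$. Hence $D\ge\max\{1,a\}$ in all cases.

For the lower bound, first note that $D\le\Lambda(0,S^\star)\le S^\star\sum_iw_i/\mu_i$. The inequality $\tau_{\rm eff}\ge S_0/2$ is clear if $D=1$. Otherwise let $k=k_i(D)\ge D$. If $\Gamma_{i,k}\le S^\star$, at least half of these $k$ delays are at most $2\tau_{\rm eff}$. By Markov's inequality, this has probability at most $2\mathbb P(\tau_{i,1}\le2\tau_{\rm eff})$. Therefore $D\le\Lambda(D,S^\star)\le D\Lambda(0,2\tau_{\rm eff})$, and $S_0\le2\tau_{\rm eff}$.

## Appendix B: Proofs of Lemma 1 and Theorem 1

Drop the index $u$, and write $x=x^u$, $x^+=x^{u+1}$ and $W=W(X^u)$. The averaged gradient at $x_i^l$ is $h_{il}+\xi_{il}$, where $h_{il}=\nabla f_i(x_i^l)$. The $\xi_{il}$ are martingale differences, and $w_i\mathbb E_s\|\xi_{il}\|^2\le w_i\sigma^2/n_i\le\varepsilon$. We use the identity

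$$-2\langle a,h\rangle=\|a-h\|^2-\|a\|^2-\|h\|^2.\tag{3}$$

*Lead rounds.* Smoothness, (3) and $\alpha w_iL\le1$ give

$$\mathbb E_sf(x_i^{l+1})\le\mathbb E_sf(x_i^l)-\frac{\alpha w_i}2\mathbb E_s\|\nabla f(x_i^l)\|^2+\frac{\alpha w_i}2(\zeta^2+\alpha L\varepsilon).$$

Summing over $l<N_i$ for the leader proves the claim, since $W=w_iN_i$.

*Pool rounds.* Let $\lambda=1/\max\{1,\sum_iX_i\}$, so that $\sum_{i,l}\lambda w_i=W\le1$. Sums over $l$ run over $0\le l<N_i$. Put $A=\sum_{i,l}\lambda w_i\mathbb E_s\|h_{il}\|^2$. Jensen's inequality and orthogonality of the noise give

$$\mathbb E_s\|x^+-x\|^2\le2\alpha^2(A+W\varepsilon).$$

Since $w_iN_i<1$, they also give $\mathbb E_s\|x_i^l-x\|^2\le2\alpha^2\big(\sum_{j<N_i}w_i\mathbb E_s\|h_{ij}\|^2+\varepsilon\big)$. Hence

$$\sum_{i,l}\lambda w_i\mathbb E_s\|x_i^l-x\|^2\le2\alpha^2(A+W\varepsilon).$$

Moreover, $\|\nabla f(x)-h_{il}\|^2\le2\zeta^2+2L^2\|x_i^l-x\|^2$. Smoothness and (3) now yield

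$$\mathbb E_s[f(x^+)-f(x)]\le-\frac{\alpha W}2\mathbb E_s\|\nabla f(x)\|^2-\frac\alpha2A+\alpha W\zeta^2+\alpha(2\alpha^2L^2+\alpha L)(A+W\varepsilon).$$

We have $2\alpha^2L^2+\alpha L\le\frac32\alpha L\le\frac12$, so the terms in $A$ can be dropped. This proves Lemma 1. Summing over $u\le\mathcal U$ and dividing by $\alpha\mathcal W/2$ proves Theorem 1. ∎

## Appendix C: Proof of Lemma 2

*Step 1: the function.* Let $R\ge64$, and split $x\in\mathbb R^{HR}$ into $H$ blocks of size $R$. For sign vectors $v_1,\dots,v_H\in\{\pm1\}^R$, set

$$s_j(x)=\frac1R\sum_{r=1}^Rv_{jr}\tanh(\sqrt R\,x_{jr}),\qquad s_0=1,\quad s_{H+1}=-1.$$

Let $\Psi$ equal $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$, with $\Psi'$ a symmetric triangle of height $8$ in between. Then $\Psi'$ is $64$-Lipschitz. Let $\phi$ be even, with $\phi(0)=0$ and $\phi'(z)=\min\{1,(z-1)_+\}$ for $z\ge0$. Define

$$\Phi_J(x)=\frac1R\sum_{j=1}^H\sum_{r=1}^R\phi(\sqrt R\,x_{jr})-\sum_{j=1}^J\Psi(s_{j-1})(1+s_j),\qquad\Phi=\Phi_H.$$

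Then $\Phi(0)-\inf\Phi\le2H$. With $z_{jr}=\sqrt R\,v_{jr}x_{jr}$,

$$\sqrt R\,v_{jr}\,\partial_{jr}\Phi=\phi'(z_{jr})-\gamma_j\tanh'(z_{jr}),\qquad\gamma_j=\Psi(s_{j-1})+\Psi'(s_j)(1+s_{j+1})\in[0,17].\tag{4}$$

Each $\nabla s_j$ is supported on block $j$, has norm at most $1$, and is $1$-Lipschitz. The map $s\mapsto\gamma$ is Lipschitz with constant $8+128+8=144$. So $\nabla\Phi$ is Lipschitz with constant $1+17+144=162$. Also $\|\nabla\Phi\|^2\le18^2H$.

Suppose $s_H(x)\le1/4$, and let $j$ be the first index with $s_j<1/2$. Then $\gamma_j\ge1$. Since $\tanh1>3/4$, more than $R/7$ coordinates of this block have $z_{jr}\le1$. For $z\le1$ we have $\phi'(z)\le0$ and $\tanh'(z)-\phi'(z)\ge\tanh'(1)>0.4$, using $|\tanh''|\le1$. By (4),

$$s_H(x)\le1/4\quad\Longrightarrow\quad\|\nabla\Phi(x)\|^2\ge1/50.\tag{5}$$

*Step 2: the oracles.* Let $p=200\varepsilon/(\sigma^2+200\varepsilon)$. Attach to every client and iteration an independent mask $\beta\in\{0,1\}^R$ with i.i.d. Bernoulli$(p)$ entries. For $1\le\ell\le H$, the *level-$\ell$ oracle* computes

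$$J=1+\max\{0\le j<\ell:s_j(x)>1/4\}.$$

It returns $\nabla\Phi_J(x)$ with each $v_{Jr}$ replaced by $v_{Jr}\beta_r/p$. The true oracle is the level-$H$ oracle. Two properties follow from the definition.

- (i) The level-$\ell$ answer depends on the signs only through $v_1,\dots,v_{\ell-1}$ and the entries of $v_\ell$ with $\beta_r=1$.
- (ii) It equals the true answer if $s_j(x)\le1/4$ for all $j\ge\ell$.

For the true oracle, $\nabla\Phi_J(x)=\nabla\Phi(x)$, because $\Psi$ and $\Psi'$ vanish in the omitted terms. As $\Phi_J$ is affine in $v_J$, the oracle is unbiased. Its error has second moment at most $(1-p)/p$ in block $J$, at most $64(1-p)/(Rp)$ in block $J-1$, and zero elsewhere. Its variance is thus at most $2(1-p)/p$.

Give every client the loss

$$f(x)=\frac{16200\,\varepsilon}L\,\Phi\Big(\frac{Lx}{1620\sqrt\varepsilon}\Big),$$

with the oracle scaled accordingly. Gradients are multiplied by $10\sqrt\varepsilon$. So Assumptions 1–4 hold with $\zeta=0$, $\|\nabla f\|^2\le L\Delta$, and the conclusion of (5) becomes $\|\nabla f\|^2\ge2\varepsilon$. We continue in unscaled coordinates.

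*Step 3: a fixed pattern.* Choose $Q$ such that $\max_it_i(T)\le Q$ with probability at least $39/40$. A *pattern* consists of a subset of the first $Q$ iterations of each group, a strict partial order on it, and a valid labeling with values in $\{1,\dots,H-1\}$. We append the output as a last node with label $H$. The number of patterns is finite and does not depend on $R$.

Draw all signs independently and uniformly. For each pattern, simulate the algorithm's query maps along the order, answering each iteration $q$ with the level-$\ell(q)$ oracle. The maps are extended by zero to inputs on which they are undefined. All simulations share the seed, delays, masks and signs.

Fix a query or output $x$ at a node $q$ with label $\ell$. Let $O$ be the union of the supports of the masks of the predecessors of $q$ with label $\ell$. Each such predecessor has work below $1$, so together they contain at most $\theta\sigma^2/\varepsilon$ gradients. Each coordinate therefore lies in $O$ independently, with probability at most $200\theta=1/8$. By Hoeffding's inequality, $\mathbb P(|O|>3R/16)\le e^{-R/128}$.

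By (i), transitivity and monotonicity of the labels, $x$ is a function of the seed, delays, masks, $v_1,\dots,v_{\ell-1}$ and $(v_{\ell r})_{r\in O}$. Given these, the other signs are independent and uniform. For each $j\ge\ell$, Hoeffding's inequality shows that they contribute more than $1/16$ to $s_j(x)$ with probability at most $e^{-R/512}$. The coordinates in $O$ contribute at most $|O|/R$ to $s_\ell(x)$. Hence

$$s_j(x)\le1/4\quad\text{for all }j\ge\ell,\tag{6}$$

except with probability at most $(H+1)e^{-R/512}$.

*Step 4: the real run.* Take $R$ so large that, with probability at least $39/40$, (6) holds at all nodes of all patterns. Suppose that this event, $\mathcal E$ and $\{\max_it_i(T)\le Q\}$ all occur. The real run then follows some pattern. By (ii) and induction along the order, its queries and replies coincide with those of the simulation of that pattern. Thus $s_H(\hat x)\le1/4$, and (5) applies.

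These events occur together with probability at least $\mathbb P(\mathcal E)-1/20$. Averaging over the signs gives one fixed instance with the same bound. ∎

## Appendix D: Proof of Theorem 2

### Part (a)

Let $\delta=1/64$. By (1), $\rho_i\le\delta$. Give each pair $(i,u)$ a fresh sequence of delays. This does not change the law of the run, since each delay is put to use before it is observed. Let $\tilde X_i^u$ be the work that group $i$ would perform in round $u$, given its coin, if it were free. The vectors $\tilde X^u$ are i.i.d. and have independent entries. Put

$$\bar W=\mathbb EW(\tilde X),\qquad M=\max_i\tilde X_i,\qquad Y=\sum_i\tilde X_i.$$

*Step 1: mean work.* Since $S=2S^\star$, for $k\ge1$,

$$\sum_{j\ge0}\mathbb P(\Gamma_{i,k+j}\le S)\ge\mathbb P(\Gamma_{i,k}\le S^\star)V_i(S^\star)\ge\tfrac12\mathbb P(\Gamma_{i,k}\le S^\star)V_i(S).$$

Take $k=k_i(a)$, multiply by $\rho_iw_i$ and sum over $i$. This gives

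$$\sum_i\mathbb E\big[\tilde X_i\mathbf 1\{\tilde X_i\ge a\}\big]\ge\delta\Lambda(a,S^\star).\tag{7}$$

Suppose $D>1$. If $\mathbb P(M\ge D)\ge1/2$, then $\bar W\ge D/2$. Otherwise use

$$M\ge\sum_i\tilde X_i\mathbf 1\{\tilde X_i\ge D\}\,\mathbf 1\{\tilde X_j<D\text{ for all }j\ne i\}.$$

Independence and (7) give $\bar W\ge\delta D/2$.

Suppose $D=1$. If $\mathbb P(Y\ge1)\ge1/2$, then $\bar W\ge1/2$. Otherwise use

$$\sum_i\tilde X_i\mathbf 1\{Y-\tilde X_i<1\}\le2W(\tilde X).$$

This holds because any nonzero indicator forces $Y\le M+\min\{1,Y\}$. Independence and (7) with $a=0$ give $\bar W\ge\delta/4$.

In all cases, $\bar W\ge D/256$.

*Step 2: second moment.* Let $\omega=\max_iw_iV_i(S)$. By (1) and (2), $\omega\le4D(2+T_0/S^\star)$. We have

$$\mathbb P(\Gamma_{i,j+k}\le S)\le\mathbb P(\Gamma_{i,j}\le S)\,\mathbb P(\Gamma_{i,k}\le S).$$

For $s\ge0$, take $j=\lfloor s/w_i\rfloor+1$ and sum over $k\ge0$. This gives $\mathbb E(\tilde X_i-s)_+\le\omega\,\mathbb P(\tilde X_i>s)$.

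For $s\ge2\bar W$ we have $\mathbb P(M>s)\le1/2$. Considering the disjoint events that exactly one given entry exceeds $s$, we get $\sum_i\mathbb P(\tilde X_i>s)\le2\mathbb P(M>s)$. Therefore

$$\mathbb E(M-2\bar W)_+^2=2\int_{2\bar W}^\infty\mathbb E(M-s)_+\,ds\le4\omega\bar W.$$

Since $W^2\le W+M^2$, it follows that

$$\frac{\mathbb EW(\tilde X)^2}{\bar W^2}\le8+\frac{1+8\omega}{\bar W}\lesssim1+\frac{T_0}{S^\star}.\tag{8}$$

*Step 3: busy groups.* Let $I_i^u=1$ if, for some $j\ge1$, the coin of group $i$ succeeded in round $u-j$ and that round's delays satisfy $\Gamma_{i,t_i(S)}>jS$. Otherwise let $I_i^u=0$. Rounds last at least $S$, so a group that is busy at the start of round $u$ has $I_i^u=1$. The indicator is independent of $\tilde X^u$, and by (1),

$$\mathbb EI_i^u\le\rho_i\sum_{j\ge1}\mathbb P(\Gamma_{i,t_i(S)}>jS)\le\frac{\rho_i\mu_iV_i(S)}S=\delta.$$

Write $W(X)=\sum_i\lambda_i(X)X_i$. Here $\lambda_i$ is the indicator of the leader if $\max_jX_j\ge1$, and $\lambda_i=1/\max\{1,\sum_jX_j\}$ otherwise. If some entries of $X$ are set to zero, the new value of $W$ is at least the sum of the remaining terms. Hence

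$$W(X^u)\ge W(\tilde X^u)-\sum_i\lambda_i(\tilde X^u)\tilde X_i^uI_i^u.$$

The subtracted loss has mean at most $\delta\bar W$.

*Step 4: conclusion.* Let $U=\lceil C_1(K/D+1+T_0/S^\star)\rceil$, with $C_1$ a large absolute constant. Each of the following fails with probability at most $1/16$.

- $\sum_{u\le U}W(\tilde X^u)\ge U\bar W/2$, by Chebyshev's inequality and (8).
- The total loss in these rounds is at most $U\bar W/4$, by Markov's inequality.
- These rounds end by time $48US^\star$, since their mean duration is $U(S+\mu_g)\le3US^\star$.

By (2), $S^\star\le2\tau_{\rm eff}+T_0$. Thus $48US^\star\le C(K\tau_{\rm eff}+T_0)\le T$ for a suitable $C$. When all three events hold, $\mathcal W\ge UD/1024\ge20000K$, and Theorem 1 gives

$$\mathbb E_s\|\nabla f(\hat x)\|^2\le(0.02+0.015+0.02)\,\varepsilon<\varepsilon/16.$$

One more application of Markov's inequality bounds the total failure probability by $1/4$.

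### Part (b)

Put $T'=T+T_0$, and define

$$Z(a,S)=\sum_iw_i\,\#\big\{l\ge1:\ \Gamma_{i,l-1}\le T,\ \ \Gamma_{i,l-1+k_i(a)}-\Gamma_{i,l-1}\le S\big\}.$$

The two conditions are independent, so (1) gives

$$\mathbb EZ(a,S)\le T'\Lambda(a,S)/S.\tag{9}$$

Under any algorithm, an iteration $(i,l)$ started by time $T$ has $\Gamma_{i,l-1}\le T$. We construct a valid labeling of an arbitrary run in each of two cases.

*Case 1: $S^\star=S_0$.* Let $S=S_0/2$, so that $\Lambda(0,S)<1$. Call an iteration *short* if it lasts at most $S$. Cut $(0,T]$ at every multiple of $S$. Also cut it whenever the short iterations finished since the previous cut reach total work at least $\theta$. Label an iteration by one plus the number of cuts at or before its start.

If $q'\prec q$ have the same label, no cut lies after the start of $q'$ and at or before the start of $q$. So $q'$ is short and finishes in that interval. The total work of all such $q'$ is below $\theta$, since otherwise a cut would have occurred. The labeling is therefore valid. It uses at most

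$$1+T/S+Z(0,S)/\theta$$

labels. By (9), this bound has mean at most $1+4T'/(\theta S^\star)$.

*Case 2: $S^\star=\mu_g$.* Cut time at the multiples of $S^\star$ and at the ends of exchanges. Call the resulting left-closed intervals *epochs*. At most $T/S^\star+t_g(T)$ epochs meet $[0,T]$. By (1), this bound has mean at most $2T'/S^\star$.

If $q'\prec q$ start in the same epoch, they belong to the same group. Give the $r$th iteration that group $i$ starts in an epoch the relative label $\lfloor(r-1)w_i/\theta\rfloor$. Let successive epochs use successive disjoint ranges of labels. This labeling is valid.

Suppose group $i$ starts $r$ iterations in an epoch. The first $r-1$ lie inside the epoch, so all but at most $k_i(2D)-1$ of them are counted in $Z(2D,S^\star)$. Also $w_i(k_i(2D)-1)<2D$. An epoch whose iterations contribute $z$ to $Z(2D,S^\star)$ therefore uses at most $1+(2D+z)/\theta$ labels. The total is at most

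$$\frac{3D}\theta\Big(\frac T{S^\star}+t_g(T)\Big)+\frac{Z(2D,S^\star)}\theta.$$

By the definition of $D$, $\Lambda(2D,S^\star)<2D$. So by (9), this bound has mean at most $8DT'/(\theta S^\star)$.

In both cases, the number of labels is bounded by a function of the delays alone, with mean at most $1+8T'/(\theta\tau_{\rm eff})$. With probability at least $3/4$, that function is at most $4+32T'/(\theta\tau_{\rm eff})$. Take $c_0=\theta/(32\cdot64800)$. If $T'\le c_0K\tau_{\rm eff}$ and $K\ge4\cdot10^5$, then

$$4+\frac{32T'}{\theta\tau_{\rm eff}}\le4+\frac K{64800}\le H-1.$$

Lemma 2 gives failure probability at least $3/4-1/20>2/3$. ∎

## Appendix E: Proof of Corollary 1

Let $\mu=b+c$. For $S\ge c$,

$$\Lambda(0,S)=\frac{mwS}\mu\big(1-e^{-(S-c)/b}\big).$$

The inequality $\Lambda(0,S)\ge1$ requires $S\ge\max\{c,\ \mu/(mw),\ \sqrt{b\mu/(mw)}\}$. Four times this maximum suffices, because $1-e^{-z}\ge\min\{1,z\}/2$. Since $\sqrt{bc/(mw)}\le c+b/(mw)$, the formula for $S_0$ follows.

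Define $D_g$ like $D$, with $\mu_g$ in place of $S^\star$. By (2), $\tau_{\rm eff}\asymp S_0+\mu_g/D_g$. Call an integer $k\ge1$ *feasible* if

$$(m\mu_g/\mu)\,\mathbb P(\Gamma_{1,k}\le\mu_g)\ge k.$$

Let $k^\star$ be the largest feasible integer, or $0$ if there is none. Taking $a=wk^\star$ in one direction and $k=\lfloor a/w\rfloor$ in the other shows that $D_g\asymp\max\{1,w(1+k^\star)\}$. It remains to prove

$$1+k^\star\asymp1+\min\{\mu_g/c,\ \kappa\}.\tag{10}$$

Let $z$ solve $z\ln(e+z/y)=\ln m$. Since $z\le\ln m$, we have $z\ge\kappa-y$. This implies $e+z/y\ge\sqrt{e+(\ln m)/y}$, so $z\le2(\kappa-y)$. Hence $\kappa\asymp y+z$.

*Upper bound.* A feasible $k$ satisfies $k\le\mu_g/c$. Also $\mathbb P(\Gamma_{1,k}\le\mu_g)\le y^k/k!$. With $j=k+1$, feasibility therefore gives $2my^j/j!\ge1$, and so $j\ln(j/(ey))\le2\ln m$. If $j\ge20y$, then $(j/(ey))^2\ge e+j/y$, and therefore $j\le4z$. Thus $j\lesssim y+z$.

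*Lower bound.* By Markov's inequality, every $k\le\mu_g/(2\mu)$ is feasible. This settles the case $c\ge b$. For $c<b$, it gives $1+k^\star\ge y/4$. In that case, let $k$ be an integer with

$$\max\{1,y\}\le k\le\min\{\mu_g/(2c),\ z/4\}.$$

Requiring each exponential part to be at most $\mu_g/(2k)$ gives $\mathbb P(\Gamma_{1,k}\le\mu_g)\ge(y/(4k))^k$. Hence

$$\frac{m\mu_g}{\mu k}\,\mathbb P(\Gamma_{1,k}\le\mu_g)\ge m\Big(\frac y{4k}\Big)^{k+1}\ge m\,(e+k/y)^{-4k}\ge1,$$

so $k$ is feasible. If no such integer exists, then $\min\{\mu_g/(2c),z/4\}<1+y\lesssim1+k^\star$. In either case (10) follows. ∎
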